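\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Learning Monotone Submodular Functions\\ within a Cube-Root Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of predicting the values of an unknown monotone submodular function on $n$ items from random examples, and ask: \emph{how small a multiplicative error can be guaranteed from polynomially many examples, under an arbitrary distribution?} Balcan and Harvey showed that a factor $O(\sqrt n)$ is achievable and that a factor $\Omega(n^{1/3}/\log n)$ is unavoidable, and left the exponent open. We show that the exponent is $1/3$. Our learner (a) achieves the factor $O((n\log n)^{1/3})$, (b) uses a near-linear number of examples, (c) runs in polynomial time, and (d) needs no queries and no assumption on the distribution. We also sharpen the lower bound to $\Omega((n/\log n)^{1/3})$. The main step is a bound on the output weights of a non-negative two-layer network built from marginal values of the target. The same construction shows that $1/3$ is the right exponent for sketching monotone submodular functions, and for approximating them by coverage functions. Finally, we prove that every coverage function that fits a near-linear number of examples generalizes, whatever its width and its weights.
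\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
Monotone submodular functions are the standard model of diminishing returns. They describe the value of a bundle of goods, the influence of a group in a social network, and the information carried by a set of features. Such a function is rarely known in advance, and one would like to learn it from the values it has taken on sets seen so far.

Balcan and Harvey~\cite{BH} formalized this task as \emph{probably mostly approximately correct} (PMAC) learning. The learner sees the values of a function $f$ on independent random subsets of $n$ items. It must then predict the value of most fresh subsets up to a multiplicative factor $\alpha$. They gave a polynomial-time learner with $\alpha=O(\sqrt n)$, and proved that polynomially many examples cannot give $\alpha=o(n^{1/3}/\log n)$, even for matroid rank functions. They posed the gap between these bounds as an open problem. Much better factors are known under the uniform distribution~\cite{FK,FV}, but to our knowledge neither exponent has been improved for arbitrary distributions.

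The upper bound in~\cite{BH} rests on a theorem of Goemans, Harvey, Iwata and Mirrokni~\cite{GHIM}, which approximates $f$ by the square root of a linear function. In several neighboring problems the resulting exponent $1/2$ is optimal. This is the case for approximating a monotone submodular function on all sets from polynomially many value queries~\cite{GHIM}. It is also the case for learning and sketching the larger classes of XOS and subadditive functions~\cite{BDFKNR,BCIW}. Two other problems share the gap between $1/3$ and $1/2$. One asks how well a monotone submodular function can be approximated by a \emph{sketch}, that is, by a description of polynomial length~\cite{BDFKNR}. The other asks how well it can be approximated by a \emph{coverage function}~\cite{DDSSS}, that is, by a two-layer network of OR gates with non-negative output weights.

In this paper, we determine the exponent in all three problems. Our bounds are as follows.
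\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Problem & Earlier upper bound & Our upper bound & Our lower bound\\ \hline
PMAC learning & $O(\sqrt n)$ & $O((n\log n)^{1/3})$ & $\Omega((n/\log n)^{1/3})$\\
Sketching & $\widetilde O(\sqrt n)$ & $O((n\log n)^{1/3})$ & $\Omega((n/\log n)^{1/3})$\\
Coverage approximation & $\widetilde O(\sqrt n)$ & $O(n^{1/3}\log^{4/3}n)$ & $\Omega((n/\log n)^{1/3})$
\end{tabular}
\end{center}
The learner runs in polynomial time and uses $O(n\log^2 n)$ examples at constant accuracy and confidence. At the price of one more logarithm in the factor, its hypothesis is a coverage function, and so is itself monotone and submodular. The upper bounds are our main contribution. The lower bounds come from the matroids of~\cite{BH} with a different choice of parameters.

The argument is elementary. We partition the items greedily into large blocks of small value, and let $U$ be the union of a few random blocks. The expected marginal values of the items given $U$ are non-negative, and they bound $f$ from above. They are also self-regularizing. Items in different blocks enter $U$ independently, so a set of small value cannot contain items of large marginal value from many blocks. By the greedy choice, it cannot meet many blocks heavily either. Three errors must then be balanced, which produces the cube root. The learner never observes a marginal value, but it can find a substitute for them by linear programming.

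\subsection*{Preliminaries}
\paragraph{Notation.} Throughout, $n\ge2$ and $[n]\triangleq\{1,\dots,n\}$. For a vector $w$ we write $w(S)\triangleq\sum_{i\in S}w_i$. A maximum over the empty set is zero. The indicator of an event $E$ is $\ind\{E\}$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $\widetilde O(\cdot)$ also hides logarithms. We fix the integers
\begin{equation}\label{eq:K}
\Lambda\triangleq\lceil1+2\ln n\rceil\qquad\text{and}\qquad K\triangleq\bigl\lceil(n\Lambda)^{1/3}\bigr\rceil .
\end{equation}

\paragraph{Setup.} Let $\F_n$ be the class of functions $f:2^{[n]}\to\R_{\ge0}$ with $f(\emptyset)=0$ that are monotone and satisfy $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. The normalization is harmless: resetting $f(\emptyset)$ to zero preserves both properties, and that one value can be stored separately. We write $f(A\mid U)\triangleq f(A\cup U)-f(U)$, and drop the braces around singletons. For $f\in\F_n$, the marginal value $f(A\mid U)$ is non-negative, non-increasing in $U$, and monotone and subadditive in $A$; see~\cite{NWF}. In particular,
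\begin{equation}\label{eq:range}
\max_{i\in S}f(i)\le f(S)\le n\max_{i\in S}f(i).
\end{equation}
For $\alpha\ge1$, we say that $h$ \emph{$\alpha$-fits} $f$ at $S$ if $h(S)\le f(S)\le\alpha h(S)$.

\paragraph{Non-negative two-layer networks.} A \emph{coverage function} has the form
\begin{equation}\label{eq:cov}
g(S)=\sum_{A\subseteq[n]}\theta_A\,\ind\{S\cap A\ne\emptyset\},\qquad\theta_A\ge0 .
\end{equation}
Its hidden units are the sets $A$ with $\theta_A>0$, and their number is its \emph{width}. Coverage functions lie in $\F_n$ and are closed under non-negative combinations. For $w\in\R^n_{\ge0}$ and $R\subseteq[n]$, both
\begin{equation}\label{eq:two-cov}
S\mapsto\max_{i\in S\cap R}w_i\qquad\text{and}\qquad S\mapsto1-e^{-w(S)}
\end{equation}
are coverage functions. The first equals $\int_0^\infty\ind\{S\cap\{i\in R:w_i>t\}\neq\emptyset\}\,dt$. The second is the probability that $S$ meets a random set containing each $i$ independently with probability $1-e^{-w_i}$.

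\paragraph{Finite classes.} We pass from the examples to the distribution through Occam's razor~\cite{BEHW}, which follows from a union bound.
\begin{lemma}\label{lem:occam}
Let $S_1,\dots,S_N$ be i.i.d.\ with law $\D$, and fix at most $H$ families of subsets of $[n]$. Suppose $N\ge\epsilon^{-1}\ln(H/\delta)$. Then, with probability at least $1-\delta$, each of these families that contains $S_1,\dots,S_N$ has $\D$-probability at least $1-\epsilon$.
\end{lemma}

\paragraph{Paper organization.} Section~\ref{sec:bounds} contains the bound on marginal values, the fitting algorithm, and the consequences for sketching and approximation. Section~\ref{sec:learn} gives the learning guarantees and the lower bounds. Section~\ref{sec:conclude} lists open questions. All proofs are in Section~\ref{sec:proofs}.

\section{Outer Norm Bounds and Approximation}\label{sec:bounds}
This section is deterministic. We show that any list of values of a function $f\in\F_n$ can be fitted, within a factor $O(K)$, by a function with a short description.

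\subsection{Self-Regularity for the Marginal Values}
Our first result produces a single non-negative vector that bounds $f$ from both sides.
\begin{theorem}\label{thm:self}
Let $f\in\F_n$, let $R_1,\dots,R_m\subseteq[n]$ be disjoint, and let $q_1,\dots,q_m\in[0,1]$. Select each block $R_a$ independently with probability $q_a$, and let $U$ be the union of the selected blocks. Set $w_i\triangleq\E[f(i\mid U)]$.
\begin{itemize}
\item[(a)] For every $S\subseteq[n]$,
\[
\sum_{1\le a\le m}q_a\max_{i\in S\cap R_a}w_i\le f(S).
\]
\item[(b)] For every $S\subseteq R_1\cup\dots\cup R_m$,
\[
f(S)\le\sum_{1\le a\le m}q_af(R_a)+\sum_{1\le a\le m}\min\bigl\{f(R_a),\,w(S\cap R_a)\bigr\}.
\]
\end{itemize}
\end{theorem}
We prove Theorem~\ref{thm:self} in Section~\ref{sec:pf-self}.

Part (a) uses the averaging argument by which Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{GKZ} bound the output weights of a non-negative two-layer network. Non-negative contributions cannot cancel, so the weights, each multiplied by the rate at which its unit fires, sum to at most the size of the labels. Here the units are the blocks and the rates are the $q_a$. Part (b) is an average of the classical upper bounds of~\cite{NWF}. Taking marginal values with respect to a random set is also familiar from submodular maximization, see for instance~\cite{BS}. The point for us is that whole blocks are sampled. A block of any size costs only $q_af(R_a)$ in (b), while each of its items is sampled at the full rate $q_a$ in (a).

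\subsection{The Fitting Algorithm}\label{sec:alg}
The input is a list $\cS$ of subsets of $[n]$, together with the values $f(S)$ for $S\in\cS$. We call an integer power of two, possibly with a negative exponent, a \emph{scale}.

\paragraph{Step 1: windows.} Let $y(S)$ be the least scale that is at least $f(S)$, with $y(S)=0$ if $f(S)=0$. Set
\[
u_i\triangleq\min\{y(S):S\in\cS,\ i\in S\}\qquad\text{and}\qquad\bar u(T)\triangleq\max_{i\in T}u_i,
\]
with $u_i=0$ if no member of $\cS$ contains $i$. The \emph{window} of a scale $r$ is
\[
V_r\triangleq\{i:r/n<u_i\le r\}.
\]
Each item lies in at most $\lceil\log_2n\rceil$ windows. Steps 2 and 3 are run separately for each non-empty window, and produce two set functions $\ell_r$ and $\mu_r$. For an empty window, both are zero.

\paragraph{Step 2: blocks.} The sets $S\in\cS$ with $y(S)\le r$ cover $V_r$. We run the greedy algorithm for weighted set cover~\cite{Chv} on them. In round $a$, let $W_a$ be the part of $V_r$ not yet covered. Among those sets that meet $W_a$, pick one minimizing $y(S)/|S\cap W_a|$, and put $R_a\triangleq S\cap W_a$ and $c_a\triangleq y(S)$. This gives a partition $R_1,\dots,R_m$ of $V_r$. Set
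\begin{equation}\label{eq:ell}
C_a\triangleq c_1+\dots+c_a,\qquad q_a\triangleq\min\Bigl\{1,\frac{Kr}{\Lambda C_a}\Bigr\},\qquad\ell_r(T)\triangleq\frac1n\sum_{1\le a\le m}C_a|T\cap R_a| .
\end{equation}

\paragraph{Step 3: weights.} Find $w\in[0,r]^{V_r}$ that vanishes on every block with $q_a=1$ and satisfies
\begin{align}
\sum_{1\le a\le m}q_a\max_{i\in S\cap R_a}w_i&\le y(S)&&\text{for all }S\in\cS,\label{eq:lp1}\\
(K+1)r+\sum_{1\le a\le m}\min\{r,w(S\cap R_a)\}&\ge f(S)&&\text{for all }S\in\cS\text{ with }\bar u(S)\le r.\label{eq:lp2}
\end{align}
This becomes a linear program after we add a variable bounding each maximum from above and a variable bounding each minimum from below. Round each $w_i$ down to a multiple of $r/n$, call the result $\widehat w$, and set
\[
\mu_r(T)\triangleq\sum_{1\le a\le m}q_a\max_{i\in T\cap R_a}\widehat w_i .
\]

\paragraph{Step 4: output.} A scale $r$ \emph{accepts} $T$ if $\max\{\bar u(T),\ell_r(T),\mu_r(T)\}\le r$. Put $h(T)\triangleq0$ if $\bar u(T)=0$. Otherwise, let $h(T)$ be half of the least scale that accepts $T$. Every scale $r\ge n\bar u(T)$ accepts $T$, because $T\cap V_r=\emptyset$, and no scale below $\bar u(T)$ does. So only $O(\log n)$ scales need to be tried. The second output is
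\begin{equation}\label{eq:G}
g\triangleq\frac{G}{8\log_2n+14},\qquad\text{where}\qquad G(T)\triangleq\bar u(T)+\sum_r\Bigl(r\bigl(1-e^{-\ell_r(T)/r}\bigr)+\mu_r(T)\Bigr).
\end{equation}
By~\eqref{eq:two-cov}, $g$ is a coverage function. Its width may be exponential, but it is specified and evaluated through~\eqref{eq:G}.

\medskip
The factors attained by $h$ and $g$ are, respectively,
\[
\alpha_1\triangleq6K+4=O\bigl((n\log n)^{1/3}\bigr)\quad\text{and}\quad\alpha_2\triangleq2\alpha_1(8\log_2n+14)=O\bigl(n^{1/3}\log^{4/3}n\bigr).
\]
\begin{theorem}\label{thm:fit}
Let $f\in\F_n$, and let $\cS$ be any list of subsets of $[n]$.
\begin{itemize}
\item[(a)] Every linear program in Step 3 is feasible. For rational values, the algorithm runs in time polynomial in $n$ and the length of its input.
\item[(b)] At every $S\in\cS$, the function $h$ $\alpha_1$-fits $f$, and the function $g$ $\alpha_2$-fits $f$.
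\item[(c)] The pair $(h,g)$ is determined by $u_1,\dots,u_n$ and $O(n\log^2n)$ further bits. For a fixed $f$, at most $\exp(O(n\log^2n))$ pairs arise as $\cS$ ranges over all lists.
\end{itemize}
\end{theorem}
We prove Theorem~\ref{thm:fit} in Section~\ref{sec:pf-fit}.

To see where the cube root comes from, suppose that $r=1$, that all $c_a$ equal one, and that $q_a=\min\{1,t/a\}$ for some $t$. Let $S\in\cS$ have value at most one. The random set $U$ costs about $t\log n$. By Theorem~\ref{thm:self}(a), the blocks with $|S\cap R_a|\le\lambda q_a$ contribute at most $\lambda$ to the bound in Theorem~\ref{thm:self}(b). The greedy rule gives $\sum_aa|S\cap R_a|\le n$. Hence at most $n/(\lambda t)$ other blocks contribute, each at most one. The total $t\log n+\lambda+n/(\lambda t)$ can be made of order $(n\log n)^{1/3}$.

\subsection{Approximation on All Sets}
The description length in Theorem~\ref{thm:fit} does not depend on the length of the list. Taking $\cS=2^{[n]}$ therefore gives the following.
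\begin{coro}\label{cor:all}
Let $f\in\F_n$.
\begin{itemize}
\item[(a)] {\bf (Sketching)} There is a sketch, made of $n$ numbers that are scales or zero and of $O(n\log^2n)$ further bits, from which every $f(S)$ can be estimated in polynomial time within the factor $\alpha_1$.
\item[(b)] {\bf (Coverage approximation)} Some coverage function $\alpha_2$-fits $f$ at every set.
\end{itemize}
\end{coro}
This does not conflict with the lower bound of order $\sqrt n/\log n$ in~\cite{GHIM}. That bound concerns finding an approximation with polynomially many value queries, whereas Corollary~\ref{cor:all} asserts that one exists.

\section{Generalization Guarantees}\label{sec:learn}
\subsection{The Learning Setting}
Let $\D$ be an arbitrary distribution on $2^{[n]}$, unknown to the learner. The training data are the pairs $(S_j,f(S_j))$, $1\le j\le N$, where the $S_j$ are i.i.d.\ with law $\D$.
\begin{definition}[\cite{BH}]
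An algorithm is an \emph{$(\alpha,\epsilon,\delta)$-PMAC learner} for a class of set functions if the following holds for every $f$ in the class and every $\D$. With probability at least $1-\delta$, its output $h$ satisfies
\[
\mathbb{P}_{T\sim\D}\bigl(h(T)\le f(T)\le\alpha h(T)\bigr)\ge1-\epsilon .
\]
\end{definition}

\subsection{The Upper Bounds}
Our main result follows by running the fitting algorithm on the training data.
\begin{theorem}\label{thm:pmac}
There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/2)$ and
\[
N\ge\frac C\epsilon\Bigl(n\ln^2n+\ln\frac1\delta\Bigr).
\]
\begin{itemize}
\item[(a)] {\bf (General hypothesis)} With output $h$, the algorithm of Section~\ref{sec:alg} is a polynomial-time $(\alpha_1,\epsilon,\delta)$-PMAC learner for $\F_n$, where $\alpha_1=O((n\log n)^{1/3})$.
\item[(b)] {\bf (Submodular hypothesis)} With output $g$, it is a polynomial-time $(\alpha_2,\epsilon,\delta)$-PMAC learner for $\F_n$ whose hypothesis is a coverage function.
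\end{itemize}
\end{theorem}
We prove Theorem~\ref{thm:pmac} in Section~\ref{sec:pf-pmac}. Up to logarithms, it uses no more examples than the $O(\sqrt n)$ learner of~\cite{BH}.

The generalization in part (b) does not depend on how the network was found. The next theorem covers all networks of the form~\eqref{eq:cov} at once, with no bound on their width or weights.
\begin{theorem}\label{thm:any}
There is an absolute constant $C$ with the following property. Let $f\in\F_n$, $\beta\ge1$, $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,1/2)$, and suppose
\[
N\ge\frac C\epsilon\Bigl(\frac n{\gamma^2}\ln\frac n\gamma\,\ln\frac N\epsilon+\ln\frac1\delta\Bigr).
\]
With probability at least $1-\delta$, every coverage function $g$ that $\beta$-fits $f$ at $S_1,\dots,S_N$ satisfies
\[
\mathbb{P}_{T\sim\D}\Bigl((1+\gamma)^{-3}g(T)\le f(T)\le(1+\gamma)^3\beta g(T)\Bigr)\ge1-\epsilon .
\]
\end{theorem}
We prove Theorem~\ref{thm:any} in Section~\ref{sec:pf-any}.

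By Corollary~\ref{cor:all}, such a $g$ always exists when $\beta=\alpha_2$. If $f$ is itself a coverage function, one may take $\beta=1$. Then $\widetilde O(n/(\gamma^2\epsilon))$ examples give the factor $1+O(\gamma)$. For comparison, passing through the sparse coverage sketches of~\cite{BDFKNR} leads to a class of VC dimension $O(n^3/\gamma^2)$, see~\cite{BVW}. Theorem~\ref{thm:any} makes no claim about running time, and there are known obstacles to efficient learning at factors close to one~\cite{FK}.

\subsection{Optimality of the Exponent}
We now show that neither more examples nor more computation can improve Theorem~\ref{thm:pmac}(a) by more than a factor $O(\log^{2/3}n)$, as long as the number of examples is polynomial.
\begin{theorem}\label{thm:lower}
Suppose that a possibly randomized algorithm using $N\ge1$ examples is an $(\alpha,1/5,1/5)$-PMAC learner for matroid rank functions on $[n]$. Then
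\[
\alpha\ge\frac1{12}\Bigl(\frac n{4\lceil\log_2(10N)\rceil}\Bigr)^{1/3}.
\]
\end{theorem}
\begin{coro}\label{cor:lower}
Suppose that every matroid rank function on $[n]$ is $\beta$-fitted at all sets by a coverage function. Then $\beta=\Omega((n/\log n)^{1/3})$. If instead every such function is $\beta$-fitted at all sets by a function decoded from a sketch of at most $L\ge2$ bits, then $\beta=\Omega((n/\log L)^{1/3})$.
\end{coro}
Both statements are proved in Section~\ref{sec:pf-lower}. The earlier lower bounds were $\Omega(n^{1/3}/\log n)$ for learning~\cite{BH} and $\Omega(n^{1/3}/\log^2n)$ for coverage approximation~\cite{DDSSS}. Since the hard instances are matroids, the learning exponent is $1/3$ for every class between matroid rank functions and $\F_n$. Gross substitutes valuations form one such class.

\section{Conclusion and Future Directions}\label{sec:conclude}
We have shown that the best factor for learning monotone submodular functions from polynomially many examples is $n^{1/3}$ up to logarithms, and that an efficient algorithm attains it from a near-linear sample. The same exponent governs sketching and approximation by coverage functions.

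Several questions remain. Our bounds for learning and sketching differ by a factor of order $\log^{2/3}n$, and we do not know which is closer to the truth. More generally, Theorem~\ref{thm:lower} leaves room for the factor $(n/\log N)^{1/3}$ when $N$ is superpolynomial, while our guarantee does not improve with $N$.

A second question concerns queries. Value queries cannot produce the sketch of Corollary~\ref{cor:all} efficiently~\cite{GHIM}, and it would be interesting to know whether demand queries can. Finally, our proof uses monotonicity both in forming the blocks and in Theorem~\ref{thm:self}. We do not know whether the cube root is achievable for symmetric submodular functions.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:self}}\label{sec:pf-self}
\begin{proof}[Proof of Theorem~\ref{thm:self}]
Let $\xi_a$ be the indicator that $R_a$ is selected.

\emph{Part (a).} Let $I$ be the set of indices $a$ with $S\cap R_a\ne\emptyset$. For $a\in I$, let $i_a$ maximize $w_i$ over $S\cap R_a$, and set
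\[
P_a\triangleq\{i_b:b\in I,\ b<a,\ \xi_b=1\}.
\]
By monotonicity and telescoping,
\[
f(S)\ge f\bigl(\{i_a:a\in I,\ \xi_a=1\}\bigr)=\sum_{a\in I}\xi_a\,f(i_a\mid P_a).
\]
The variable $\xi_a$ is independent of $P_a$. Also $P_a\subseteq U$, so $f(i_a\mid P_a)\ge f(i_a\mid U)$. Taking expectations,
\[
f(S)\ge\sum_{a\in I}q_a\,\E[f(i_a\mid P_a)]\ge\sum_{a\in I}q_aw_{i_a}.
\]

\emph{Part (b).} For every outcome of $U$,
\[
f(S)\le f(U)+f(S\mid U)\le\sum_a\xi_af(R_a)+\sum_af(S\cap R_a\mid U).
\]
The term $f(S\cap R_a\mid U)$ is at most $f(R_a)$, and also at most $\sum_{i\in S\cap R_a}f(i\mid U)$. Its expectation is therefore at most $\min\{f(R_a),w(S\cap R_a)\}$. Taking expectations in the display proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fit}}\label{sec:pf-fit}
By monotonicity and the definition of $u_i$,
\begin{equation}\label{eq:u}
f(i)\le u_i\le y(S)\qquad\text{whenever }i\in S\in\cS .
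\end{equation}
If $S\in\cS$ and $\bar u(S)\le r$, then every $i\in S\setminus V_r$ has $f(i)\le u_i\le r/n$. Hence
\begin{equation}\label{eq:small}
f(S\setminus V_r)\le r\qquad\text{whenever }S\in\cS\text{ and }\bar u(S)\le r .
\end{equation}
We first record what the greedy rule provides.

\begin{lemma}\label{lem:greedy}
Let $r$ be a scale with $V_r\neq\emptyset$. Then
\begin{itemize}
\item[(a)] $f(R_a)\le r$ for every $a$, and $\sum_aq_af(R_a)\le Kr$;
\item[(b)] $\ell_r(S)\le y(S)$ for every $S\in\cS$ with $y(S)\le r$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
The set picked in round $a$ contains $R_a$, so $f(R_a)\le c_a\le r$. It contains an item of $V_r$, so $c_a>r/n$ by~\eqref{eq:u}. Since $m\le n$, we get $C_m/C_1\le n^2$. For $a\ge2$ we have $c_a/C_a\le\ln(C_a/C_{a-1})$. Therefore
\[
\sum_aq_af(R_a)\le\frac{Kr}\Lambda\sum_a\frac{c_a}{C_a}\le\frac{Kr}\Lambda(1+2\ln n)\le Kr .
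\]

For (b), the greedy choice gives $c_a|S\cap W_a|\le y(S)|R_a|$ in every round. (This is trivial when $S\cap W_a=\emptyset$.) Since $W_a=R_a\cup\dots\cup R_m$, summing over $a$ yields
\[
n\,\ell_r(S)=\sum_bC_b|S\cap R_b|=\sum_ac_a|S\cap W_a|\le y(S)\sum_a|R_a|\le n\,y(S).\qedhere
\]
\end{proof}

We next show that a scale can accept a member of $\cS$ only if its value is small.

\begin{lemma}\label{lem:scale}
Every linear program in Step 3 is feasible. Moreover, for every scale $r$ and every $S\in\cS$,
\begin{itemize}
\item[(a)] $\mu_r(S)\le y(S)$;
\item[(b)] if $r$ accepts $S$, then $f(S)\le(3K+2)r$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:scale}]
If $V_r=\emptyset$, then (a) is trivial and (b) follows from~\eqref{eq:small}. Assume $V_r\ne\emptyset$.

Apply Theorem~\ref{thm:self} to the blocks and probabilities of Step 2, and restrict the resulting vector to $V_r$. Its entries satisfy $0\le w_i\le f(i)\le u_i\le r$. They vanish on a block with $q_a=1$, because such a block is always contained in $U$. Theorem~\ref{thm:self}(a) gives~\eqref{eq:lp1}. For~\eqref{eq:lp2}, write $f(S)\le f(S\setminus V_r)+f(S\cap V_r)$. The first term is at most $r$ by~\eqref{eq:small}. By Theorem~\ref{thm:self}(b) and Lemma~\ref{lem:greedy}(a), the second is at most $Kr+\sum_a\min\{r,w(S\cap R_a)\}$. So the program is feasible.

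Now let $w$ be any feasible point. Rounding down preserves~\eqref{eq:lp1}, which proves (a). It lowers the left side of~\eqref{eq:lp2} by at most $r$. Hence, if $r$ accepts $S$,
\begin{equation}\label{eq:rounded}
f(S)\le(K+2)r+\sum_a\min\{r,\widehat w(S\cap R_a)\}.
\end{equation}
Let $s_a\triangleq|S\cap R_a|$ and $z_a\triangleq\max_{i\in S\cap R_a}\widehat w_i$. We claim that
\begin{equation}\label{eq:block}
\min\{r,\widehat w(S\cap R_a)\}\le Kq_az_a+\frac{KC_as_a}n .
\end{equation}
If $q_a=1$, the left side is zero. If $s_a\le Kq_a$, it is at most $s_az_a\le Kq_az_a$. In the remaining case, $q_a=Kr/(\Lambda C_a)$ and $s_a>Kq_a$. Using $K^3\ge n\Lambda$ from~\eqref{eq:K}, we then have
\[
r<\frac{rs_a}{Kq_a}=\frac{\Lambda C_as_a}{K^2}\le\frac{KC_as_a}n .
\]
This proves~\eqref{eq:block}. Summing it over $a$ and inserting the result in~\eqref{eq:rounded} gives
\[
f(S)\le(K+2)r+K\mu_r(S)+K\ell_r(S)\le(3K+2)r.\qedhere
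\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
\emph{Part (a).} Feasibility is part of Lemma~\ref{lem:scale}. There are at most $n\lceil\log_2n\rceil$ non-empty windows. Each requires one run of the greedy algorithm and one linear program of polynomial size with rational coefficients.

\emph{Part (b).} Fix $S\in\cS$. If $\bar u(S)=0$, then $f(S)=0$ by~\eqref{eq:range} and~\eqref{eq:u}. In that case $S$ meets no window, so $h(S)=g(S)=0$. Assume now that $\bar u(S)>0$. Then $y\triangleq y(S)\ge\bar u(S)$ is a scale, and $y<2f(S)$.

By Lemmas~\ref{lem:greedy}(b) and~\ref{lem:scale}(a), the scale $y$ accepts $S$. Hence $h(S)\le y/2\le f(S)$. The scale $2h(S)$ also accepts $S$, so Lemma~\ref{lem:scale}(b) gives $f(S)\le(6K+4)h(S)$. This proves the claim for $h$.

To bound $G(S)$ from above, we split the sum in~\eqref{eq:G} into three ranges.
\begin{itemize}
\item If $r\ge ny$, then $S\cap V_r=\emptyset$ by~\eqref{eq:u}, and the summand is zero.
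\item If $r\le y/n$, the summand is at most $r+nr\le2nr$. These scales contribute at most $4y$ in total.
\item There are at most $2\log_2n+1$ other scales. For each of them $\mu_r(S)\le y$. Also $r(1-e^{-\ell_r(S)/r})\le\min\{r,\ell_r(S)\}\le y$, where we use Lemma~\ref{lem:greedy}(b) when $r\ge y$.
\end{itemize}
Together with $\bar u(S)\le y$, this gives $G(S)\le(4\log_2n+7)y\le(8\log_2n+14)f(S)$. Thus $g(S)\le f(S)$.

For the other direction, note that $G(S)>0$, and let $r$ be the scale with $2G(S)<r\le4G(S)$. Every term of $G(S)$ is non-negative, and hence smaller than $r/2$. So $\bar u(S)<r$, $\mu_r(S)<r$, and $\ell_r(S)<r\ln2$. Therefore $r$ accepts $S$, and
\[
f(S)\le(3K+2)r\le2\alpha_1G(S)=\alpha_2\,g(S).
\]

\emph{Part (c).} The numbers $u_i$ determine the windows. For each of the at most $n\lceil\log_2n\rceil$ pairs $(i,r)$ with $i\in V_r$, record three integers: the index $a$ of the block containing $i$, the number $\log_2(r/c_a)$, and the number $n\widehat w_i/r$. All three lie in $\{0,\dots,n\}$. These records determine every $\ell_r$ and $\mu_r$, and they take $O(n\log^2n)$ bits.

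Each non-zero $u_i$ is obtained by rounding a value of $f$ up to a scale. By~\eqref{eq:range}, it lies in a set of at most $n(\log_2n+2)$ scales that depends only on $f$. So for a fixed $f$ there are $\exp(O(n\log n))$ possible vectors $(u_1,\dots,u_n)$, and the count follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pmac}}\label{sec:pf-pmac}
\begin{proof}[Proof of Theorem~\ref{thm:pmac}]
Fix $f$ and $\D$. To each possible output $h$, associate the family of sets at which $h$ $\alpha_1$-fits $f$. By Theorem~\ref{thm:fit}(c), there are at most $\exp(O(n\log^2n))$ such families, and they are fixed before the examples are drawn. By Theorem~\ref{thm:fit}(b), the family of the actual output contains $S_1,\dots,S_N$. Lemma~\ref{lem:occam} now gives (a). The same argument with $g$ and $\alpha_2$ gives (b). The running time is given by Theorem~\ref{thm:fit}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}\label{sec:pf-any}
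We replace a network of arbitrary width by a short random test. The test is based on Cohen's method~\cite{Coh} of estimating the size of a union from minima of exponential variables.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Set $\rho\triangleq1+\gamma$ and $J\triangleq\lceil15\gamma^{-2}\ln(16N/\epsilon)\rceil$. For $T$ with $f(T)>0$, let $v_+(T)$ be the integer power of $\rho$ in $[\rho f(T),\rho^2f(T))$, and let $v_-(T)\triangleq v_+(T)/(\rho^3\beta)$. By~\eqref{eq:range}, these thresholds form a set $\mathcal V$ of size at most $2n(\log_\rho n+2)$.

\emph{The test.} Fix $g$ as in~\eqref{eq:cov}. For each $j\in[J]$ and each hidden unit $A$, draw an independent exponential variable with rate $\theta_A$. Let $E_{ij}$ be the minimum of the $j$th variables over the units containing $i$, with $E_{ij}=\infty$ if there is no such unit. Then $\min_{i\in T}E_{ij}$ is exponential with rate $g(T)$. Hence
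\[
p(T,v)\triangleq\frac1J\sum_{1\le j\le J}\ind\{E_{ij}>1/v\text{ for all }i\in T\}
\]
is an average of independent Bernoulli variables with mean $e^{-g(T)/v}$. A set $T$ with $f(T)>0$ \emph{passes} if
\[
p(T,v_-(T))\le1/e\le p(T,v_+(T)).
\]
A set $T$ with $f(T)=0$ passes if $g(i)=0$ for all $i\in T$, that is, if $g(T)=0$.

The family of passing sets is determined by $\{i:g(i)=0\}$ and by the position of each $E_{ij}$ among the numbers $1/v$, $v\in\mathcal V$. It therefore belongs to a collection of at most $2^n(|\mathcal V|+1)^{nJ}$ families, which depends neither on $g$ nor on the examples. By Lemma~\ref{lem:occam} and the assumption on $N$, the following event has probability at least $1-\delta$: every family in this collection that contains $S_1,\dots,S_N$ has $\D$-probability at least $1-\epsilon/2$. Fix examples for which this event holds.

\emph{Accuracy of the test.} If $g(T)\le v/\rho$, the mean of $p(T,v)$ is at least $(1+\gamma/2)/e$. If $g(T)\ge\rho v$, it is at most $(1-\gamma/2)/e$. By Hoeffding's inequality, a deviation of $\gamma/(2e)$ in a given direction has probability at most $e^{-J\gamma^2/15}\le\epsilon/(16N)$.

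Call $T$ \emph{bad} if $g(T)>\rho^3f(T)$ or $f(T)>\rho^3\beta g(T)$. Suppose $f(T)>0$. If $g$ $\beta$-fits $f$ at $T$, then $\rho v_-(T)\le g(T)\le v_+(T)/\rho$, so $T$ fails with probability at most $\epsilon/(8N)$. If $T$ is bad, then $g(T)\ge\rho v_+(T)$ or $g(T)\le v_-(T)/\rho$, so $T$ passes with probability at most $\epsilon/(16N)$. When $f(T)=0$, neither error can occur.

\emph{Conclusion.} Let $g$ $\beta$-fit $f$ at all the examples. With probability at least $7/8$ over the exponential variables, all the examples pass. By Markov's inequality, with probability at least $7/8$ the bad sets that pass have $\D$-probability at most $\epsilon/2$. Take an outcome with both properties. Its passing family contains the examples, so the sets that fail have $\D$-probability at most $\epsilon/2$. The bad sets therefore have $\D$-probability at most $\epsilon$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}}\label{sec:pf-lower}
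The matroids below, and the uncrossing argument showing that they are matroids, are due to Balcan and Harvey~\cite{BH}. We use sets of size about $(b^2n)^{1/3}$ in place of $n^{1/3}$, and include the proof so that the parameters can be checked.

\begin{proposition}\label{prop:matroid}
Let $M\ge10$ and $b\triangleq4\lceil\log_2M\rceil$, and suppose $n\ge12^3b$. There are an integer $k\ge2b$ with $k/b\ge(n/b)^{1/3}/12$ and distinct sets $A_1,\dots,A_M\subseteq[n]$ with the following property. For every $B\subseteq[M]$, some matroid rank function $f_B$ on $[n]$ satisfies $f_B(A_j)=b$ for $j\in B$ and $f_B(A_j)=k$ for $j\notin B$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:matroid}]
Let $k\triangleq\lfloor(b^2n)^{1/3}/6\rfloor$ and $\tau\triangleq\lceil2k/b\rceil$. Then $2b\le k\le n$, the ratio $k/b$ is as claimed, and $4\le\tau\le3k/b$.

\emph{The sets.} Take $k$ disjoint groups of $\lfloor n/k\rfloor\ge n/(2k)$ items. Form each $A_j$ by picking one uniform item from each group, all picks being independent. For $J\subseteq[M]$, write
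\[
A(J)\triangleq\bigcup_{j\in J}A_j\qquad\text{and}\qquad\Delta(J)\triangleq k|J|-|A(J)| .
\]
Let $1\le|J|\le2\tau$, and reveal the $k|J|$ picks one at a time. Then $\Delta(J)$ counts the picks that repeat an earlier one. Given the past, each pick does so with probability at most $2\tau\cdot2k/n\le12k^2/(bn)$. So $\Delta(J)$ is dominated by a binomial variable with mean at most $12k^3|J|/(bn)\le b|J|/18$. The Chernoff bound gives
\[
\mathbb{P}\bigl(\Delta(J)\ge b|J|/2\bigr)\le(e/9)^{b|J|/2}\le M^{-2|J|}.
\]
Since $\sum_{s\ge1}M^sM^{-2s}<1$, we can fix the sets so that
\begin{equation}\label{eq:expand}
\Delta(J)\le b|J|/2\qquad\text{whenever }|J|\le2\tau .
\end{equation}
In particular, two of the sets share at most $b<k$ items, so they are distinct.

\emph{The matroids.} Fix $B$. For $I\subseteq[n]$ and $J\subseteq B$, let
\[
\phi_I(J)\triangleq b|J|-\Delta(J)-|I\cap A(J)|=(b-k)|J|+|A(J)\setminus I| .
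\]
This is an integer-valued submodular function of $J$. Call $I$ \emph{independent} if $|I|\le k$ and $\phi_I(J)\ge0$ for all $J\subseteq B$ with $|J|<\tau$. The independent sets are closed under taking subsets, and they include $\emptyset$ by~\eqref{eq:expand}.

To verify the exchange axiom, let $I$ and $I'$ be independent with $|I|<|I'|$. For $\tau\le|J|\le2\tau$, inequality~\eqref{eq:expand} gives $\phi_I(J)\ge k-|I|>0$. Call $J$ \emph{tight} if $|J|<\tau$ and $\phi_I(J)=0$. The empty set is tight. If $J$ and $J'$ are tight, then submodularity gives
\[
\phi_I(J\cup J')\le-\phi_I(J\cap J')\le0 .
\]
This forces $|J\cup J'|<\tau$, and so $J\cup J'$ is tight. Thus some tight set $J^*$ contains all the others. Since $\phi_{I'}(J^*)\ge0=\phi_I(J^*)$, we have $|I'\cap A(J^*)|\le|I\cap A(J^*)|$. Hence some $x\in I'$ lies outside $I\cup A(J^*)$. Adding $x$ to $I$ leaves $\phi_I$ unchanged on tight sets, and lowers it by at most one on the others. So $I\cup\{x\}$ is independent. Let $f_B$ be the rank function of this matroid.

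\emph{The ranks.} Let $j\in B$. The constraint $J=\{j\}$ gives $f_B(A_j)\le b$. Moreover, $b|J|-\Delta(J)\ge b$ whenever $1\le|J|<\tau$. This is an equality for $|J|=1$, and it follows from~\eqref{eq:expand} otherwise. So every set of $b$ items is independent, and $f_B(A_j)=b$.

Let $j\notin B$, and let $J\subseteq B$ with $1\le|J|<\tau$. By~\eqref{eq:expand},
\[
\Delta(J)+|A_j\cap A(J)|=\Delta(J\cup\{j\})\le b(|J|+1)/2\le b|J| .
\]
So $A_j$ is independent, and $f_B(A_j)=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=10N$ and $b=4\lceil\log_2M\rceil$. If $n<12^3b$, the claimed bound is less than one and there is nothing to prove. Otherwise, apply Proposition~\ref{prop:matroid}, and suppose that $\alpha<k/b$. Let $\D$ be uniform on $A_1,\dots,A_M$. Let the target be $f_B$, with $B$ a uniformly random subset of $[M]$.

With probability at least $9/10$, a fresh set $A_j$ is not among the examples. In that case its value is $b$ or $k$ with equal probability, independently of everything the learner has seen. No prediction $z$ satisfies both $z\le b$ and $k\le\alpha z$. So the prediction fails with probability at least $9/20$. An $(\alpha,1/5,1/5)$-PMAC learner fails with probability at most $2/5$, a contradiction. Hence $\alpha\ge k/b\ge(n/b)^{1/3}/12$.
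\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Under the first assumption, consider the learner that picks any coverage function $g$ that $\beta$-fits the examples, and outputs $g/8$. Apply Theorem~\ref{thm:any} with $\gamma=1$ and $\epsilon=\delta=1/5$. It shows that this is a $(64\beta,1/5,1/5)$-PMAC learner for matroid rank functions, for some $N=O(n\log^2n)$. Theorem~\ref{thm:lower} then gives $\beta=\Omega((n/\log n)^{1/3})$.

For sketches, take $M=10L$ in Proposition~\ref{prop:matroid}. The claim is again trivial if $n<12^3b$. Otherwise, there are $2^M$ functions $f_B$ and fewer than $2^{L+1}$ sketches, so two of the functions share a sketch. They take the values $b$ and $k$ at some $A_j$. Hence $\beta\ge k/b=\Omega((n/\log L)^{1/3})$.
\end{proof}

\end{document}
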